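\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumerate,fullpage,dsfont,cite}
\def\d{\textnormal{d}}
\def\Tmin{T_{\rm min}}
\def\Tmax{T_{\rm max}}
\def\one{\mathds{1}}
\def\eps{\varepsilon}
\def\cA{\mathcal{A}}
\def\cE{\mathcal{E}}
\def\cJ{\mathcal{J}}
\def\cT{\mathcal{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{define}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\DeclareMathOperator*{\col}{col}
\DeclareMathOperator*{\diag}{diag}
\newenvironment{proof}{{\it Proof :~}}{\hfill$\diamondsuit$\\}

\begin{document}

\title{The value of preview in the $L_1/\ell_1$-to-$L_1/\ell_1$ interval observation of linear impulsive and switched systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The benefit that an interval observer can draw from knowing the impulse times in advance is determined. If an observer that knows all of them has hybrid $L_1/\ell_1$-gain $\gamma$ and time constant $N$, counted in impulses, then the knowledge of the next $h>N$ dwell-times is enough to reach the gain $\gamma h/(h-N)$. This factor is shown to be the best possible for every $h$ and $N$, under both range and minimum dwell-time constraints, and no finite factor is valid when $h\le N$. For systems with nondegenerate noise, the law takes the form $1/\gamma_\infty-1/\gamma_h\le\kappa/h$, where $\gamma_h$ is the optimal gain with preview $h$ and $\kappa$ is computed from the system matrices. A system with three states is given for which $\gamma_h-\gamma_\infty$ is exactly of order $1/h$. The same worst-case law is proved for switched systems, with the preview measured in units of time.
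\end{abstract}

\section{Introduction}

An interval observer encloses the state of a disturbed system between two computed trajectories \cite{Gouze}. Its gains are usually chosen so that the observation errors obey a positive system, which makes linear programming the natural design tool \cite{BK16}. For impulsive and switched systems under dwell-time constraints, this was done in \cite{BK17} for stability and by Briat \cite{Briat18} for the hybrid $L_1/\ell_1$-gain, with an extension to systems with delays in \cite{BriatDelay}. The observer gains in these works depend on the impulse times only through the time elapsed since the last one.

More is often known, for instance when the impulses are transmissions planned by a scheduler. We ask how much the $L_1/\ell_1$-gain can be improved by knowing the future impulse times, and how far ahead one has to look. The question does not arise for the Kalman filter, whose optimal gain is computed forward in time. It does arise for the criterion of \cite{Briat18}, because the cost of a disturbance is then the whole error that it will cause later, and this depends on impulses that have not yet occurred.

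Preview has mostly been studied for control. Exact matrix inequalities for switched systems with a given look-ahead on the modes are available for quadratic criteria \cite{Essick}, and controllers depending on the past modes only are designed in \cite{Prefix}. The loss caused by a finite preview decays exponentially with its length for time-varying systems with well-conditioned costs \cite{Lin21} and for safety control \cite{LiuOzay}. In online convex optimization with switching costs, averaging the solutions of staggered finite-horizon problems gives a ratio $1+O(1/h)$ \cite{AFHC}. We are not aware of any such result for interval observers.

This paper gives the exact worst-case law. The upper bound combines the averaging idea of \cite{AFHC} with the change of variables used in \cite{BK16,Briat18}, under a hypothesis similar to the one made for receding horizon control in \cite{GR}. The main part of the work is the matching lower bound. It rests on a recursive positive network in which the loss incurred at one level is passed on to the next, and on the realization of this network by an impulsive system with a single flow matrix and a single jump matrix. It shows that the time constant is a sharp threshold: with a preview that does not exceed it, the loss can be arbitrarily large, even for systems where one more dwell-time would be enough to reach the reference gain. An example then shows that the convergence need not be exponential even for one fixed system. All the results concern the observer structure of \cite{Briat18}.

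\noindent\textbf{Notations.} Inequalities between matrices, as well as the absolute value $|W|$ of a matrix, are entrywise. A square matrix is Metzler if it has no negative entry off its diagonal. We write $\one$ for a vector of ones, $\col$ for vertical stacking, and $\diag(\zeta)$ for the diagonal matrix built on the vector $\zeta$. The bracket $[P]$ equals $1$ if the statement $P$ is true and $0$ otherwise. We let $\Gamma(z):=\sum_{j\ge0}z^j$, so that $\Gamma(N/h)=h/(h-N)$ if $h>N$ and $\Gamma(N/h)=\infty$ otherwise.

\noindent\textbf{Outline.} Section \ref{sec:prelim} defines the observers and characterizes their performance. Section \ref{sec:imp} contains the results on impulsive systems and the example. Switched systems are treated in Section \ref{sec:sw}.

\section{Preliminaries on interval observers with preview}\label{sec:prelim}

Let us consider the linear impulsive system
\begin{equation}\label{eq:sys}
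\begin{array}{rclrcl}
\dot x(t)&=&Ax(t)+E_cw_c(t),& y_c(t)&=&C_cx(t)+F_cw_c(t),\\
x(t_k^+)&=&Jx(t_k)+E_dw_d(k),\quad& y_d(k)&=&C_dx(t_k)+F_dw_d(k),
\end{array}
\end{equation}
where $k\ge0$ and $t\in(t_k,t_{k+1}]$. The dwell-times $T_k:=t_{k+1}-t_k$ belong to a set $\cT$, which is either $[\Tmin,\Tmax]$ (range dwell-time) or $[\Tmin,\infty)$ (minimum dwell-time), with $\Tmin>0$. The sequence $(T_k)_{k\ge0}$ is called the \emph{schedule}. \emph{Stage} $k$ consists of the jump at $t_k$ and the flow on $(t_k,t_{k+1}]$. We include a jump at $t_0=0$ so that all the stages are alike.

Given bounds $w_c^-\le w_c\le w_c^+$ and $w_d^-\le w_d\le w_d^+$, the observer is
\begin{equation}\label{eq:obs}
\begin{array}{rcl}
\dot x^\pm&=&Ax^\pm+E_cw_c^\pm+L_c(t)(y_c-C_cx^\pm-F_cw_c^\pm),\\
x^\pm(t_k^+)&=&Jx^\pm(t_k)+E_dw_d^\pm(k)+L_d(k)(y_d(k)-C_dx^\pm(t_k)-F_dw_d^\pm(k)).
\end{array}
\end{equation}
Each of the errors $e=\pm(x^\pm-x)$ satisfies
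\begin{equation}\label{eq:err}
\dot e=\cA(t)e+\cE_c(t)\delta_c,\qquad e(t_k^+)=\cJ(k)e(t_k)+\cE_d(k)\delta_d(k),
\end{equation}
where $\delta_c=\pm(w_c^\pm-w_c)\ge0$, $\delta_d=\pm(w_d^\pm-w_d)\ge0$ and
\[
\cA:=A-L_cC_c,\quad \cE_c:=E_c-L_cF_c,\quad \cJ:=J-L_dC_d,\quad \cE_d:=E_d-L_dF_d .
\]
The performance outputs are $M_ce(t)$ and $M_de(t_k)$, where $M_c,M_d\ge0$. Only the vectors $m_c:=M_c^T\one$ and $m_d:=M_d^T\one$ matter. We assume that $m_d>0$ and, in the minimum dwell-time case, that $m_c>0$.

\begin{define}
A \emph{policy} assigns to every schedule a measurable gain $L_c(\cdot)$ and gains $L_d(k)$, all bounded by a common constant, such that $\cA$ is Metzler and $\cE_c,\cJ,\cE_d$ are nonnegative. It has \emph{preview} $h\in\{1,2,\ldots\}$ if the gains of stage $k$ depend only on $T_0,\ldots,T_{k+h-1}$. Every policy has preview $\infty$.
\end{define}

The timer-dependent gains of \cite{Briat18} are particular policies with preview $1$.

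\begin{define}
A policy has \emph{performance} $(\gamma,N)$ if
\begin{equation}\label{eq:perf}
\int_{t_k}^\infty m_c^Te\,\d t+\sum_{j>k}m_d^Te(t_j)\le\gamma\left(\int_{t_k}^\infty\one^T\delta_c\,\d t+\sum_{j\ge k}\one^T\delta_d(j)\right)+N\,m_d^Te(t_k)
\end{equation}
for all schedules, all $k\ge0$ and all nonnegative $e(t_k)$, $\delta_c\in L_1$, $\delta_d\in\ell_1$. We denote by $\gamma_h\in[0,\infty]$ the infimum of the $\gamma$ for which some policy with preview $h$ has performance $(\gamma,N)$ for some finite $N$.
\end{define}

Thus $\gamma$ bounds the hybrid $L_1/\ell_1$-gain. We call $N$ the \emph{time constant}, as it compares the accumulated free response with its initial value. Its finiteness implies asymptotic stability. Indeed, since the gains are bounded, a free solution satisfies on $(t_j,t_{j+1}]$ the estimate $\|e(t)\|_1\le c\|e(t_j)\|_1$ under range dwell-time, and $\|e(t)\|_1\le c\|e(t_j)\|_1+c\int_{t_j}^{t_{j+1}}\|e\|_1\d s$ under minimum dwell-time. By \eqref{eq:perf}, the sum of the right-hand sides over $j$ is at most a constant times $\|e(0)\|_1$.

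The next result is the standard linear storage function argument, written for one schedule at a time. Its sufficiency part follows \cite{Briat18}.

\begin{proposition}\label{prop:cert}
For a given policy, the following statements are equivalent:
\begin{enumerate}[(a)]
\item The policy has performance $(\gamma,N)$.
\item For every schedule, there exists a \emph{certificate}, that is, a vector-valued function $\zeta$, positive and absolutely continuous on each interval from $t_k^+$ to $t_{k+1}$, such that
\begin{subequations}\label{eq:c}
\begin{align}
\dot\zeta(t)^T+\zeta(t)^T\cA(t)+m_c^T&\le0,\label{eq:c1}\\
\zeta(t)^T\cE_c(t)&\le\gamma\one^T,\label{eq:c2}\\
\zeta(t_k^+)^T\cJ(k)+m_d^T&\le\zeta(t_k)^T\quad\textnormal{if }k\ge1,\label{eq:c3}\\
\zeta(t_k^+)^T\cE_d(k)&\le\gamma\one^T,\label{eq:c4}\\
\zeta(t_k^+)^T\cJ(k)&\le Nm_d^T\label{eq:c5}
\end{align}
\end{subequations}
hold for almost all $t$ and all $k\ge0$.
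\end{enumerate}
\end{proposition}
\begin{proof}
Assume (b) and let $V=\zeta^Te\ge0$. At the first jump, $V(t_k^+)\le Nm_d^Te(t_k)+\gamma\one^T\delta_d(k)$. During flows, $\dot V\le-m_c^Te+\gamma\one^T\delta_c$. At the later jumps, $V(t_j^+)-V(t_j)\le-m_d^Te(t_j)+\gamma\one^T\delta_d(j)$. Integrating and summing gives \eqref{eq:perf}.

Assume (a). For $t>0$, define $\zeta(t)$ by
\[
\zeta(t)^T\xi=\int_t^\infty m_c^Te\,\d s+\sum_{t_j\ge t}m_d^Te(t_j),
\]
where $e$ is the free solution with $e(t)=\xi$. This is finite by \eqref{eq:perf} applied at the next impulse. It is positive because $m_d>0$ and the transition matrices of the flow are nonnegative with positive diagonal. The conditions \eqref{eq:c1} and \eqref{eq:c3} hold with equality. By superposition, the left-hand side of \eqref{eq:perf} equals
\[
\zeta(t_k^+)^T\cJ(k)e(t_k)+\int_{t_k}^\infty\zeta^T\cE_c\delta_c\,\d t+\sum_{j\ge k}\zeta(t_j^+)^T\cE_d(j)\delta_d(j),
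\]
from which the three other conditions follow.
\end{proof}

The certificate built in this proof will be called \emph{canonical}.

\section{The value of preview for linear impulsive systems}\label{sec:imp}

We can now state the main problem of the paper.

\begin{problem}\label{pb}
Given $h\ge1$ and $N>0$, find the supremum of $\gamma_h/\gamma$ over all $\gamma>0$ and all the systems \eqref{eq:sys} and weights that admit a policy with performance $(\gamma,N)$.
\end{problem}

Theorems \ref{th:up} and \ref{th:low} show that the answer is $\Gamma(N/h)$ as soon as $\cT$ is not a single point.

\subsection{Proposed interval observer}

The observer below makes a new plan at every impulse for the $h$ stages that it can see. It applies a weighted average of the $h$ plans that cover the current stage, with different weights for the different rows of the gains.

\begin{theorem}\label{th:up}
Assume that some policy has performance $(\gamma,N)$ and let $h>N$. Then, there exists a policy with preview $h$ and performance
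\[
\left(\frac{h}{h-N}\,\gamma,\ \frac{h}{h-N}\,N\right).
\]
Moreover, its gains at stage $k$ depend only on the dwell-times $T_j$ with $|j-k|<h$.
\end{theorem}
\begin{proof}
Fix a schedule and extend it by $T_j=\Tmin$ for $j<0$. For each $j>-h$, apply the given policy to the schedule $(T_j,\ldots,T_{j+h-1},\Tmin,\Tmin,\ldots)$ and move the time origin to $t_j$. This gives gains $L_c^j,L_d^j$, matrices $\cA^j,\cE_c^j,\cJ^j,\cE_d^j$ and a canonical certificate $\zeta^j$ on the stages $j,\ldots,j+h-1$. Note that $\zeta^j(t_{j+h})\ge m_d$ by \eqref{eq:c3}.

On stage $k$, with sums running over $j=k-h+1,\ldots,k$, let $Z:=\sum_j\zeta^j$ and
\begin{equation}\label{eq:avg}
\begin{array}{rcl}
L_c(t)&:=&\diag(Z(t))^{-1}\sum_j\diag(\zeta^j(t))L_c^j(t),\\[1mm]
L_d(k)&:=&\diag(Z(t_k^+))^{-1}\sum_j\diag(\zeta^j(t_k^+))L_d^j(k).
\end{array}
\end{equation}
These gains involve only $T_{k-h+1},\ldots,T_{k+h-1}$. Each of their rows is a convex combination of the corresponding rows of the $L_c^j$ or the $L_d^j$. The positivity requirements are convex and bear on each row separately, so \eqref{eq:avg} defines a policy.

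By \eqref{eq:avg}, we have $Z^T\cA=\sum_j(\zeta^j)^T\cA^j$, and similarly for $\cE_c$, $\cJ$ and $\cE_d$. Hence, $Z$ satisfies \eqref{eq:c1}, \eqref{eq:c2}, \eqref{eq:c4} and \eqref{eq:c5} with $m_c,\gamma,N$ replaced by $hm_c,h\gamma,hN$. At the jump $t_k$, $k\ge1$, the plan $k$ enters the sum and the plan $k-h$ leaves it. Using \eqref{eq:c5} for the entering plan, \eqref{eq:c3} for the $h-1$ continuing plans and then $\zeta^{k-h}(t_k)\ge m_d$, we get
\[
Z(t_k^+)^T\cJ(k)\le Nm_d^T+\sum_{j=k-h+1}^{k-1}\left(\zeta^j(t_k)-m_d\right)^T\le Z(t_k)^T-(h-N)m_d^T .
\]
Therefore, $Z/(h-N)$ is a certificate for the announced performance.
\end{proof}

The time constant can be eliminated when the discrete-time noise is nondegenerate. The matrix $W$ below exists, in particular, when $\col(E_d,F_d)$ has full row rank, and the least $\kappa$ is then the value of a finite linear program.

\begin{corollary}\label{cor}
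We always have $\gamma_h\downarrow\gamma_\infty$ as $h\to\infty$. Assume further that $\gamma_\infty>0$ and that there exist a matrix $W$ and a scalar $\kappa$ such that
\begin{equation}\label{eq:W}
J=E_dW,\qquad C_d=F_dW,\qquad \one^T|W|\le\kappa m_d^T .
\end{equation}
Then, for all $h\ge1$,
\begin{equation}\label{eq:kappa}
0\le\frac1{\gamma_\infty}-\frac1{\gamma_h}\le\frac{\kappa}{h}.
\end{equation}
\end{corollary}
\begin{proof}
The sequence $\gamma_h$ is nonincreasing and bounded below by $\gamma_\infty$. If $\gamma_\infty=\infty$, there is nothing more to prove. Otherwise, for any $\gamma>\gamma_\infty$, some policy has performance $(\gamma,N)$ with $N$ finite, and Theorem \ref{th:up} gives $\lim\gamma_h\le\gamma$. Under \eqref{eq:W}, we have $\cJ=\cE_dW$, so \eqref{eq:c4} implies \eqref{eq:c5} with $N=\kappa\gamma$. Theorem \ref{th:up} then gives $1/\gamma_h\ge1/\gamma-\kappa/h$ if $h>\kappa\gamma$, and this inequality is trivial otherwise. It remains to let $\gamma\downarrow\gamma_\infty$.
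\end{proof}

\subsection{Optimality under range and minimum dwell-time}

The following result shows that no other use of the preview has a better guarantee than \eqref{eq:avg}.

\begin{theorem}\label{th:low}
Assume that $\cT$ is not a single point and let $h\ge1$, $N>0$ and $0<R<\Gamma(N/h)$. Then, there exist a system \eqref{eq:sys} and weights $m_c,m_d>0$ such that
\begin{enumerate}[(a)]
\item some policy with preview $h+1$ has performance $(1,N)$,
\item $\gamma_h\ge R$, and
\item the conditions \eqref{eq:W} hold with $\kappa=N$.
\end{enumerate}
\end{theorem}

Statement (b) places no restriction on the time constant of the policies or on their memory of past dwell-times. For $N\le h$, the quantity $1-1/R$ can be made arbitrarily close to $N/h$, so the bound \eqref{eq:kappa} is optimal as well.

We first build a discrete-time network with parameters $\nu>0$ and $h,K,D\ge1$. A \emph{module} $\mu$ has one input $\delta_\mu$ and $K$ \emph{lanes} of $h$ nodes each, denoted by $(\mu,i,r)$ with $1\le i\le K$ and $1\le r\le h$. The modules form a tree whose root has depth $1$. Each node $v$ of a module of depth $d<D$ owns a separate module $c(v)$ of depth $d+1$, and each node $v$ of depth $D$ owns a separate input $\delta_v$. The owner of a module $\mu$ is denoted by $o(\mu)$. A \emph{mode} $s$ selects one lane $s(\mu)$ in every module. To the node $v=(\mu,i,r)$ we attach two linear forms in the state $\xi$ and the input $\delta$:
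\begin{equation}\label{eq:ab}
a_v:=\begin{cases}\delta_\mu/\nu&\textnormal{if }r=1,\\ \xi_{(\mu,i,r-1)}&\textnormal{if }r>1,\end{cases}
\qquad
b_{s,v}:=\begin{cases}\delta_v&\textnormal{if $v$ has depth }D,\\ \nu\,\xi_{(c(v),s(c(v)),h)}&\textnormal{otherwise.}\end{cases}
\end{equation}
Given modes $(s_k)_{k\ge0}$ and gains $l_v(k)\in[0,1]$, the network evolves according to
\begin{equation}\label{eq:net}
\xi_v(k+1)=\left((1-l_v(k))\,a_v+l_v(k)\,b_{s_k,v}\right)(\xi(k),\delta(k)).
\end{equation}

Let $\lambda_v(k)\ge1$ be the value of $\sum_{j\ge k}\one^T\xi(j)$ for the free solution that starts from the unit vector of node $v$ at time $k$. It is finite because the network has no cycle. Let $u_v(k):=l_v(k)\lambda_v(k+1)$, with the convention $u_{o(\mu)}:=0$ for the root. The $\lambda_v$ are uniquely determined by
\begin{equation}\label{eq:adj}
\begin{array}{rcl}
\lambda_{(\mu,i,r)}(k)&=&1+\lambda_{(\mu,i,r+1)}(k+1)-u_{(\mu,i,r+1)}(k),\qquad r<h,\\
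\lambda_{(\mu,i,h)}(k)&=&1+\nu\,[s_k(\mu)=i]\,u_{o(\mu)}(k).
\end{array}
\end{equation}
The \emph{load} of an input at time $k$ is the value of $\sum_j\one^T\xi(j)$ produced by a unit pulse on this input at that time. The loads of $\delta_v$ and $\delta_\mu$ are, respectively,
\begin{equation}\label{eq:loads}
u_v(k)\qquad\textnormal{and}\qquad\frac1\nu\sum_{i=1}^K\left(1-l_{(\mu,i,1)}(k)\right)\lambda_{(\mu,i,1)}(k+1).
\end{equation}

The mechanism is the following. The owner of a module charges $\nu u_{o(\mu)}$ to the selected lane. An observer that knows this lane early enough passes the charge on to $\delta_\mu$. One that does not know it cannot connect all the lanes to $\delta_\mu$ without overloading this input, an obstruction of the same kind as in oblivious routing \cite{Azar}. It must then share the charge among the $h$ nodes of the lane, which in turn charge their own modules more.

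\begin{proposition}\label{prop:net}
Let $0<g<\Gamma(\nu/h)$. There exist $D$ and $K$ for which the following statements hold:
\begin{enumerate}[(a)]
\item There exist gains $l(k)$ depending only on $s_0,\ldots,s_{k+h}$ such that, for every sequence of modes, all the loads are at most $1$ and $\lambda_v(k)\le1+\nu$.
\item For any gains $l(k)$ depending only on $s_0,\ldots,s_{k+h-1}$, some sequence of modes produces a load larger than $g$.
\end{enumerate}
\end{proposition}
\begin{proof}
Choose $D$ and then $K>\nu g$ such that $\vartheta^D\sum_{j=0}^{D-1}(\nu/h)^j>g$, where $\vartheta:=1-\nu g/K$.

To prove (a), let $\lambda_v\equiv1$ in the root, $\lambda_{(\mu,i,r)}(k)=1+\nu[s_{k+h-r}(\mu)=i]$ in the other modules, and $l_v(k)=1/\lambda_v(k+1)$. These gains involve no mode later than $s_{k+h}$. We have $u_v\equiv1$, the equations \eqref{eq:adj} hold, and the loads \eqref{eq:loads} are at most $1$.

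To prove (b), suppose that all the loads are at most $g$ for all sequences of modes. Since $\lambda_v\ge1$, \eqref{eq:loads} gives $\sum_i(1-l_{(\mu,i,1)}(k))\le\nu g$, so every module has a lane $i$ with $l_{(\mu,i,1)}(k)\ge\vartheta$. Take $s_0,\ldots,s_{h-1}$ arbitrarily and let $s_{k+h}(\mu)$ be such a lane, for every $\mu$ and $k\ge0$. This recursion is well defined because $l(k)$ depends only on $s_0,\ldots,s_{k+h-1}$. For $i=s_{k+h}(\mu)$, summing \eqref{eq:adj} along the lane yields
\[
\lambda_{(\mu,i,1)}(k+1)+\sum_{r=2}^hu_{(\mu,i,r)}(k+r-1)=h+\nu\,u_{o(\mu)}(k+h).
\]
As $u_{(\mu,i,1)}(k)\ge\vartheta\lambda_{(\mu,i,1)}(k+1)$, we obtain
\[
\frac1h\sum_{r=1}^hu_{(\mu,i,r)}(k+r-1)\ge\vartheta\left(1+\frac\nu h\,u_{o(\mu)}(k+h)\right).
\]
Hence, if $u_{o(\mu)}(k+h)\ge\beta$, then $u_v(k')\ge\vartheta(1+\nu\beta/h)$ for some node $v$ of $\mu$ and some $k'\ge k$. Apply this to the root with $\beta=0$ and $k=(D-1)h$, then to the module $c(v)$ with $k=k'-h$, and so on. After $D$ steps, we reach a node $v$ of depth $D$ at which $u_v\ge\vartheta^D\sum_{j=0}^{D-1}(\nu/h)^j>g$ at some time. This is the load of $\delta_v$, a contradiction.
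\end{proof}

It remains to let the dwell-time choose the mode. We use a chain of first-order lags, the classical Erlang approximation of a delay.

\medskip
\noindent{\it Proof of Theorem \ref{th:low} :~}
Choose $\nu\in(0,N)$ and $\eta\in(0,1)$ such that $\nu+(1+\nu)\eta\le N$ and $g:=(1+2\eta)R<\Gamma(\nu/h)$, and take the network of Proposition \ref{prop:net}. Let $\eps>0$ be small. Below, $O(\eps)$ stands for terms bounded by $\eps$ times a constant that depends only on the network.

\emph{The system.} Attach distinct rational numbers $\tau_s\in\cT$ to the modes, and let $s(T)$ be a mode for which $\tau_s$ is nearest to $T$. Let $\rho>0$ be such that all the $n_s:=\rho\tau_s$ are integers and define
\[
\alpha_s(T):=\left(\frac{T}{\tau_s}\exp\left(1-\frac T{\tau_s}\right)\right)^{n_s},\qquad c_s:=\frac{n_s!\exp(n_s)}{n_s^{n_s}} .
\]
The function $z\exp(1-z)$ increases on $[0,1]$ up to the value $1$ and then decreases. Hence, $\alpha_s\le\alpha_s(\tau_s)=1$, and we can take $\rho$ so large that $\alpha_s(T)\le\eps$ for all $T\in\cT$ and $s\ne s(T)$.

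The state consists of blocks $x^0,\ldots,x^{\bar n}$, $\bar n:=\max_sn_s$, each indexed by the nodes. The flow is $\dot x^j=\rho(x^{j+1}-x^j)$ with $x^{\bar n+1}:=0$, so that $A$ is Metzler and Hurwitz stable, and the block $(0,n_s)$ of $\exp(AT)$ is $\alpha_s(T)I/c_s$. We set $E_c,C_c,F_c$ to zero. The input $w_d$ consists of a vector $w$ indexed like $\delta$ and of two scalars $w'_{s,v},w''_{s,v}$ for every mode $s$ and node $v$. The jumps and the measurements are
\begin{equation}\label{eq:real}
\begin{array}{rcl}
x_v^{n_s}(t_k^+)&=&c_s\left(a_v(x^0(t_k),w(k))+\eps w'_{s,v}(k)\right),\\
y_{s,v}(k)&=&(a_v-b_{s,v})(x^0(t_k),w(k))+\eps(w'_{s,v}(k)-w''_{s,v}(k)),
\end{array}
\end{equation}
and the other blocks are reset to zero. The weights are $m_c=\eps'\one$ and $m_d=\col(\one,\eps'\one,\ldots,\eps'\one)$, where $\eps'>0$ is chosen below.

The columns of $\cE_d$ associated with $w'_{s,v}$ and $w''_{s,v}$ are nonnegative if and only if $y_{s,v}$ is injected in the row of $x_v^{n_s}$ alone, with a gain $c_sl_{s,v}(k)$ where $l_{s,v}(k)\in[0,1]$. All such gains are admissible, and they give
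\begin{equation}\label{eq:sampled}
e_v^0(t_{k+1})=\sum_s\alpha_s(T_k)\left((1-l_{s,v}(k))(a_v+\eps\delta'_{s,v}(k))+l_{s,v}(k)(b_{s,v}+\eps\delta''_{s,v}(k))\right),
\end{equation}
where the forms are evaluated at $(e^0(t_k),\delta(k))$.

\emph{Preview $h$.} Consider a policy with preview $h$ and the schedules $T_k=\tau_{s_k}$. Keeping only the term $s=s_k$ in \eqref{eq:sampled} shows that $e^0(t_k)$ dominates the solution of \eqref{eq:net} with the gains $l_v(k):=l_{s_k,v}(k)$. These depend only on $s_0,\ldots,s_{k+h-1}$, so Proposition \ref{prop:net}(b) gives $\gamma_h\ge g$.

\emph{Preview $h+1$.} For an arbitrary schedule, let $s_k:=s(T_k)$, take $l_v$ and $\lambda$ from Proposition \ref{prop:net}(a), and set $l_{s,v}:=l_v$ for all $s$. Define
\[
\zeta(t_{k+1}):=\col((1+\eta)\lambda(k+1),\eps'\one,\ldots,\eps'\one)
\]
and solve \eqref{eq:c1} backward with equality on $(t_k,t_{k+1}]$. Both $\exp(AT)$ and $\int_0^T\exp(At)\d t$ are bounded uniformly in $T\ge0$. For $\eps'$ small enough, the block $n_s$ of $\zeta$ therefore satisfies
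\[
c_s\zeta^{n_s}(t_k^+)\le(1+\eta)\alpha_s(T_k)\lambda(k+1)+\eps\one\le(1+\eta)[s=s_k]\lambda(k+1)+O(\eps).
\]
By \eqref{eq:adj}, the row vector $\zeta(t_k^+)^T\cJ(k)$ is at most $(1+\eta)(\lambda(k)-\one)^T+O(\eps)$ on the block $0$, and it vanishes on the other blocks. By \eqref{eq:loads}, the entries of $\zeta(t_k^+)^T\cE_d(k)$ are at most $1+\eta+O(\eps)$. Fix $\eps$ so that the $O(\eps)$ terms in these two bounds are at most $\eta$. Then \eqref{eq:c3} holds, \eqref{eq:c4} holds with $\gamma=1+2\eta$, and \eqref{eq:c5} holds because $(1+\eta)\nu+\eta\le N$. Dividing $E_d$ and $F_d$ by $1+2\eta$ now proves (a) and (b).

\emph{Statement (c).} Append the columns $\col(J,C_d)\diag(Nm_d)^{-1}$ to $\col(E_d,F_d)$. Then \eqref{eq:W} holds with $W=\col(0,\diag(Nm_d))$ and $\kappa=N$. The new columns of $\cE_d$ are $\cJ\diag(Nm_d)^{-1}$, so the set of policies is unchanged, and \eqref{eq:c4} for these columns is exactly \eqref{eq:c5}. Hence (a) is preserved. So is (b), since additional inputs cannot decrease the gain.\hfill$\diamondsuit$

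\subsection{Computational considerations}

The observer \eqref{eq:avg} does not need the infinite-horizon policy itself. The proof of Theorem \ref{th:up} only uses, for each window of $h$ known dwell-times, bounded admissible gains and a function $\zeta$ that satisfies \eqref{eq:c} on the window and is at least $m_d$ at its end. In the variables $X=\diag(\zeta)$, $U_c=XL_c$ and $U_d=XL_d$ of \cite{Briat18}, all these conditions are linear, including the positivity conditions and the bound on the gains. One such program has to be solved at each impulse, and it is feasible whenever a policy with performance $(\gamma,N)$ and the same bound exists. It is infinite-dimensional in general, and it reduces to a finite linear program of size proportional to $h$ when $E_c$, $C_c$ and $F_c$ vanish.

\subsection{Example}

The systems in Theorem \ref{th:low} are large and depend on $h$. One could therefore hope that $\gamma_h$ converges exponentially, or in finitely many steps, for each fixed system. This is not the case. Let $\cT=[1,2]$, let $E_c,C_c,F_c,M_c$ be zero, and let
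\begin{equation}\label{eq:ex}
\begin{array}{l}
A=\ln2\begin{bmatrix}-1&0&0\\0&-1&0\\0&0&1\end{bmatrix},\quad
J=\begin{bmatrix}0&2&0\\2&0&0\\1/2&0&0\end{bmatrix},\quad
E_d=\begin{bmatrix}4&0&0\\4&0&0\\1&0&0\end{bmatrix},\\[7mm]
C_d=\begin{bmatrix}1&0&0\\0&1&0\end{bmatrix},\quad
F_d=\begin{bmatrix}2&-1&0\\2&0&-1\end{bmatrix},\quad m_d=\col(2,1,1).
\end{array}
\end{equation}

\begin{proposition}
For the system \eqref{eq:sys}-\eqref{eq:ex}, we have $\gamma_\infty=2$ and, for all $h\ge2$,
\[
\frac1{3h+13}\le\gamma_h-\gamma_\infty\le\frac2{h-1}.
\]
\end{proposition}
\begin{proof}
The admissible gains $L_d(k)$ are those with rows $(0,2l_1)$, $(2l_2,0)$ and $(l_3/2,0)$, where $l_i=l_i(k)\in[0,1]$. Let $\zeta$ satisfy \eqref{eq:c1} and \eqref{eq:c3} with equality, and write $\zeta(t_k^+)^T\cJ(k)=(q_1(k),q_2(k),0)$ and $\phi_k:=2^{1-T_k}\in[1/2,1]$. Then
\[
\begin{array}{rcl}
q_1(k)&=&(1-l_2)\phi_k(1+q_2(k+1))+(1-l_3)/\phi_k,\\
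q_2(k)&=&(1-l_1)\phi_k(2+q_1(k+1)).
\end{array}
\]
Let $p_1(k)$ and $p_2(k)$ be these right-hand sides evaluated at $l_1=l_2=l_3=0$. The condition \eqref{eq:c4} reads
\begin{equation}\label{eq:exload}
2(q_1+q_2)\le\gamma,\qquad p_1-q_1\le\gamma,\qquad p_2-q_2\le\gamma .
\end{equation}

Consider the backward recursion $q_i(k)=\max(p_i(k)-2,0)$. It is continuous and monotone. It preserves the triangle $\{q\ge0:q_1+q_2\le1\}$, because on this triangle
\[
p_1\le2\phi_k+1/\phi_k\le3,\qquad p_2\le3,\qquad p_1+p_2\le4\phi_k+1/\phi_k\le5 .
\]
Starting it from $q=0$ at a time that tends to infinity, we obtain in the monotone limit a solution that stays in the triangle. It is realized by $l_1=1-q_2/p_2$ and $l_2=l_3=1-q_1/p_1$. This policy has performance $(2,1)$, so $\gamma_\infty\le2$ and, by Theorem \ref{th:up}, $\gamma_h\le2h/(h-1)$.

Suppose now that a policy with preview $h$ has performance $(2+\eps,N)$ with $0\le\eps<1/(3h+13)$, and use its canonical certificates. When $T_k=1$, \eqref{eq:exload} gives $q_1(k)\ge q_2(k+1)-\eps$ and $q_2(k)\ge q_1(k+1)-\eps$. When $T_k=2$, it gives $q_1(k)\ge(1+q_2(k+1))/2-\eps$. For $r\in\{h,h+1\}$, consider the schedule made of $r$ ones followed by $2,1,2,1,\ldots$ The infimum $\iota$ of $q_1(k)$ over the stages with $T_k=2$ satisfies $\iota\ge(1+\iota-\eps)/2-\eps$, so $q_1(r)\ge1-3\eps$. Letting $\beta:=1-(h+4)\eps>0$, we deduce that $q_1(0)\ge\beta$ if $r$ is even and that $q_2(0)\ge\beta$ if $r$ is odd.

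The gain $l_1(0)$ is the same for the two schedules. For the odd one, we have $p_2(0)=2+q_1(1)\le4$ by \eqref{eq:exload}, and hence $1-l_1(0)\ge\beta/4$. For the even one, it follows that $q_2(0)\ge\beta/2$. The first inequality in \eqref{eq:exload} then gives $2+\eps\ge3\beta$, that is, $\eps\ge1/(3h+13)$, a contradiction. Thus $\gamma_h\ge2+1/(3h+13)$, and $\gamma_\infty=2$ by Corollary \ref{cor}.
\end{proof}

\section{The value of preview for linear switched systems}\label{sec:sw}

Let us now consider the system
\begin{equation}\label{eq:sw}
\dot x=A_{\sigma(t)}x+E_{\sigma(t)}w,\qquad y=C_{\sigma(t)}x+F_{\sigma(t)}w,
\end{equation}
where $\sigma$ is right-continuous, takes finitely many values, and has switching times, finite or infinite in number, that are at least $\bar T>0$ apart. The observer is the flow part of \eqref{eq:obs}, and its errors satisfy $\dot e=\cA e+\cE\delta$ with $\cA:=A_\sigma-LC_\sigma$ and $\cE:=E_\sigma-LF_\sigma$. A policy assigns to every $\sigma$ a measurable gain $L(\cdot)$, bounded by a common constant, such that $\cA$ is Metzler and $\cE\ge0$. It has preview $H>0$ if $L(t)$ depends only on the restriction of $\sigma$ to $[0,t+H]$. Given a weight $m>0$, it has performance $(\gamma,N)$ if
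\[
\int_t^\infty m^Te\,\d s\le\gamma\int_t^\infty\one^T\delta\,\d s+N\,m^Te(t)
\]
for all $\sigma$, all $t\ge0$ and all nonnegative $e(t)$ and $\delta\in L_1$. The optimal gain $\gamma_H$ is defined as before. By the proof of Proposition \ref{prop:cert}, this performance is equivalent to the existence, for every $\sigma$, of a locally absolutely continuous certificate $\zeta$ such that, almost everywhere,
\begin{equation}\label{eq:csw}
\dot\zeta^T+\zeta^T\cA+m^T\le0,\qquad\zeta^T\cE\le\gamma\one^T,\qquad0<\zeta\le Nm .
\end{equation}
Both $H$ and $N$ are now times. The law is unchanged.

\begin{theorem}\label{th:sw}
Let $H,N>0$. The following statements hold:
\begin{enumerate}[(a)]
\item If $H>N$ and some policy has performance $(\gamma,N)$, then $\gamma_H\le\gamma H/(H-N)$.
\item For every $0<R<\Gamma(N/H)$, there exist a dwell-time $\bar T>0$ and a system \eqref{eq:sw}, in which only the matrix $C_\sigma$ depends on the mode, such that some policy has performance $(1,N)$ and $\gamma_H\ge R$.
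\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Statement (a).} Let $\Delta=H/r$, where the integer $r\ge2$ is so large that $H-\Delta>N$. For each integer $j>-r$, let $L^j$ and $\zeta^j$ be the gain and the canonical certificate of the signal that coincides with $\sigma$ up to time $j\Delta+H$ and no longer switches afterwards. Let $\varphi_j$ be the continuous piecewise linear function that vanishes outside $[j\Delta,j\Delta+H]$, equals $1$ on $[(j+1)\Delta,(j-1)\Delta+H]$, and is affine on the two remaining intervals. Define
\[
Z:=\sum_j\varphi_j\zeta^j,\qquad L:=\diag(Z)^{-1}\sum_j\varphi_j\diag(\zeta^j)L^j .
\]
As for \eqref{eq:avg}, this is a policy, and it has preview $H$. For $t\ge0$, we have $\sum_j\varphi_j=r-1$, and only one $\varphi_j$ increases at a time, with slope $1/\Delta$. Hence, \eqref{eq:csw} gives
\[
\dot Z^T+Z^T\cA\le-(r-1-N/\Delta)m^T,\qquad Z^T\cE\le(r-1)\gamma\one^T,\qquad Z\le(r-1)Nm .
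\]
Dividing by $r-1-N/\Delta$ yields $\gamma_H\le\gamma(H-\Delta)/(H-\Delta-N)$, and we let $r\to\infty$.

\emph{Statement (b): the system.} Choose $H'>H$, a depth $D$ and a number $\eta\le1/2$ with $1/\eta$ an integer such that
\[
\vartheta^D\sum_{j=0}^{D-1}(N/H')^j>R,\qquad\textnormal{where }\vartheta:=\frac{1-\eta}{(1+2\eta)^2}.
\]
Let $\Delta_d:=\eta^d(H'-H)$ and $\bar T:=\Delta_D$. For an integer $h$, let $\rho:=h/H'$ and $\nu:=\rho N-1$, and let $S_r$ be a sum of $r$ independent exponential random variables of rate $\rho$, with $S_0=0$. We have $\nu/h=N/H'-1/h$, and $S_h$ has mean $H'$ and variance $H'^2/h$. We can thus fix $h$ so large that $\nu>0$ and
\begin{equation}\label{eq:hlarge}
\vartheta^D\sum_{j=0}^{D-1}(\nu/h)^j>R,\qquad\mathbb{P}(|S_h-H'|\le\eta\Delta_D)\ge1-\eta .
\end{equation}
Finally, let $\Lambda:=h\sum_{j=0}^{D-1}\nu^j$ and $K\ge\nu R\Lambda/(\eta h)$. With the nodes, the modes and the forms \eqref{eq:ab} of the corresponding network, consider
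\[
\dot x_v=\rho\left(-x_v+a_v(x,w)+\frac{w'_v}{1+\nu}\right),\qquad y_v=(a_v-b_{\sigma,v})(x,w)+\frac{w'_v-w''_v}{1+\nu},
\]
with $m=\one$. As for \eqref{eq:real}, the admissible gains are exactly $L=\rho\diag(l_v)$ with $l_v(t)\in[0,1]$. Write the canonical certificate as $\zeta=\lambda/\rho$, let $u_v:=l_v\lambda_v$, and let $\chi_{\mu,i}(t):=[\sigma(t)(\mu)=i]$. By variation of constants, \eqref{eq:adj} becomes
\begin{equation}\label{eq:adjc}
\begin{array}{rcl}
\lambda_{(\mu,i,r)}(t)&=&1+\mathbb{E}\,(\lambda_{(\mu,i,r+1)}-u_{(\mu,i,r+1)})(t+S_1),\qquad r<h,\\
\lambda_{(\mu,i,h)}(t)&=&1+\nu\,\mathbb{E}\,(\chi_{\mu,i}u_{o(\mu)})(t+S_1).
\end{array}
\end{equation}
Induction on the depth gives $1\le\lambda_v\le\Lambda$. The entries of $\zeta^T\cE$ are the loads \eqref{eq:loads}, with all the terms evaluated at time $t$, together with the loads of $w'_v$ and $w''_v$, which are at most $\lambda_v/(1+\nu)$.

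Take $\lambda_v\equiv1$ in the root, $\lambda_{(\mu,i,r)}(t)=1+\nu\,\mathbb{E}\,\chi_{\mu,i}(t+S_{h-r+1})$ elsewhere, and $l_v=1/\lambda_v$. Then $u_v\equiv1$, \eqref{eq:adjc} holds, all the loads are at most $1$, and $\zeta\le(1+\nu)\one/\rho=Nm$. This policy has performance $(1,N)$.

\emph{Statement (b): the lower bound.} Suppose that a policy with preview $H$ has gain at most $R$. Then $\sum_i(1-l_{(\mu,i,1)})\le\nu R$ almost everywhere, for every $\sigma$ and $\mu$. Call \emph{$d$-cells} the intervals $I=[j\Delta_d,(j+1)\Delta_d)$, and let $I':=I-H'+[-\eta\Delta_d,\eta\Delta_d]$. Since $\sup I'+H<\min I$, the gains on $I'$ are determined by the values of $\sigma$ before $I$. We can therefore define $\sigma$ recursively in time as follows. For each module $\mu$ of depth $d$ and each $d$-cell $I$, the lane selected in $\mu$ throughout $I$ is a lane $i$ that minimizes the mean of $1-l_{(\mu,i,1)}$ over $I'$. The choice is arbitrary if $I'\not\subset[0,\infty)$. All the switching times are multiples of $\bar T$, so this signal is admissible.

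Fix $\mu$, $I$ and $i$ as above, with $I'\subset[0,\infty)$, and let $\beta$ be the mean of $u_{o(\mu)}$ over $I$. Iterating \eqref{eq:adjc} along the lane gives
\[
\sum_{r=1}^h\mathbb{E}\,u_{(\mu,i,r)}(t+S_{r-1})=h+\nu\,\mathbb{E}\,(\chi_{\mu,i}u_{o(\mu)})(t+S_h)-(1-l_{(\mu,i,1)}(t))\lambda_{(\mu,i,1)}(t).
\]
We take the mean over $t\in I'$. The subtracted term has mean at most $\nu R\Lambda/K\le\eta h$. By \eqref{eq:hlarge}, the interval $I'+S_h$ contains $I$ with probability at least $1-\eta$, so the term containing $u_{o(\mu)}$ has mean at least $\nu\beta(1-\eta)/(1+2\eta)$. Hence, for some node $v$ of the lane, the mean of $u_v$ over some forward translate of $I'$ is at least $(1+\nu\beta/h)(1-\eta)/(1+2\eta)$. This translate is covered by $(d+1)$-cells whose total length is at most $1+2\eta$ times its own. On one of these cells, the mean of $u_v$ is thus at least $\vartheta(1+\nu\beta/h)$.

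Start from the root, with $\beta=0$ and a $1$-cell lying after time $2DH'$, and repeat this step in the module $c(v)$. Each step moves back in time by less than $2H'$. After $D$ steps, we find an input $\delta_v$ whose load has mean at least $\vartheta^D\sum_{j=0}^{D-1}(\nu/h)^j>R$ over an interval, a contradiction.
\end{proof}

\section{Future works}

The law $\Gamma(N/h)$ is a supremum over all dimensions. The example shows that the order $1/h$ already appears with three states, but the exact worst case in a prescribed dimension is not known, in particular below the threshold $h=N$. For switched systems, our lower bound uses a dwell-time that is small compared with $H$, and the worst case for a prescribed ratio $\bar T/H$ remains to be found.

The lower bounds also rely on the structure \eqref{eq:obs}, with gains that depend on the schedule alone. An observer that stores past measurements can revise its earlier choices and may need less preview. Quantifying this exchange between preview and observer order would be a natural continuation.

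\begin{thebibliography}{10}

\bibitem{Gouze}
J.~L. Gouz\'e, A.~Rapaport, and M.~Z. Hadj-Sadok, ``Interval observers for uncertain biological systems,'' \emph{Ecological Modelling}, vol.~133, pp.~45--56, 2000.

\bibitem{BK16}
C.~Briat and M.~Khammash, ``Interval peak-to-peak observers for continuous- and discrete-time systems with persistent inputs and delays,'' \emph{Automatica}, vol.~74, pp.~206--213, 2016.

\bibitem{BK17}
C.~Briat and M.~Khammash, ``Simple interval observers for linear impulsive systems with applications to sampled-data and switched systems,'' in \emph{20th IFAC World Congress}, 2017, arXiv:1703.03950.

\bibitem{Briat18}
C.~Briat, ``$L_1/\ell_1$-to-$L_1/\ell_1$ analysis of linear positive impulsive systems with application to the $L_1/\ell_1$-to-$L_1/\ell_1$ interval observation of linear impulsive and switched systems,'' arXiv:1801.03789, 2018.

\bibitem{BriatDelay}
C.~Briat, ``Stability and $L_1/\ell_1$-to-$L_1/\ell_1$ performance analysis of uncertain impulsive linear positive systems with applications to the interval observation of impulsive and switched systems with constant delays,'' arXiv:1802.00346, 2018.

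\bibitem{Essick}
R.~Essick, J.-W. Lee, and G.~E. Dullerud, ``Control of linear switched systems with receding horizon modal information,'' \emph{IEEE Transactions on Automatic Control}, vol.~59(9), 2014.

\bibitem{Prefix}
R.~Padmanabhan, A.~Aspeel, N.~Ozay, and M.~Ornik, ``Mode-prefix-based control of switched linear systems with applications to fault tolerance,'' arXiv:2505.13105, 2025.

\bibitem{Lin21}
Y.~Lin, Y.~Hu, H.~Sun, G.~Shi, G.~Qu, and A.~Wierman, ``Perturbation-based regret analysis of predictive control in linear time varying systems,'' arXiv:2106.10497, 2021.

\bibitem{LiuOzay}
Z.~Liu and N.~Ozay, ``Quantifying the value of preview information for safety control,'' arXiv:2303.10660, 2023.

\bibitem{AFHC}
M.~Lin, Z.~Liu, A.~Wierman, and L.~L.~H. Andrew, ``Online algorithms for geographical load balancing,'' in \emph{International Green Computing Conference}, 2012.

\bibitem{GR}
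L.~Gr\"une and A.~Rantzer, ``On the infinite horizon performance of receding horizon controllers,'' \emph{IEEE Transactions on Automatic Control}, vol.~53(9), 2008.

\bibitem{Azar}
Y.~Azar, E.~Cohen, A.~Fiat, H.~Kaplan, and H.~R\"acke, ``Optimal oblivious routing in polynomial time,'' in \emph{35th ACM Symposium on Theory of Computing}, 2003.

\end{thebibliography}

\end{document}
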